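# The effect of the biomarker scale on ROC curve estimation under likelihood ratio ordering, with a sharp bound for the Youden index

Claude

*Autonomous unpublished manuscript*

**Abstract:** An increasing transformation of a biomarker leaves its receiver operating characteristic (ROC) curve unchanged, but it changes the Bernstein polynomial estimator of Hu, Yuan, Yu and Li. We ask which curves the estimator can report as the scale varies, and how far it can overstate diagnostic accuracy. For likelihood ratio ordered densities that are positive on a common interval, and polynomial orders $N=o(n)$, we find all possible limits along sequences of scales. They are described by one convex inequality that does not involve $N$. For every data set with equal group sizes, the estimated Youden index exceeds the empirical one by at most $0.152\ldots$, and this constant is best possible. For the same data sets, the estimated area under the curve exceeds that of the empirical convex hull by at most $1/15$, which cannot be lowered to $1/18$. Equal group sizes give the smallest Youden bound, and the worst-case excess tends to one as the imbalance grows. Among closed convex cones of monotone log density ratios, only isotonic regression on bins never overstates the Youden index.

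**Keywords:** Bernstein polynomials, Density ratio model, Likelihood ratio ordering, Misspecification, ROC curve, Youden index.

## 1 Introduction

A biomarker is usually judged by its ROC curve. Let $F_0$ and $F_1$ be its distribution functions in the healthy and diseased populations, with densities $f_0$ and $f_1$. The curve is $s\mapsto1-F_1\{F_0^{-1}(1-s)\}$. Its common summaries are the area under the curve (AUC) and the Youden index $J=\max_x\{F_0(x)-F_1(x)\}$. None of these changes under an increasing transformation of the biomarker, which we call a change of *scale*.

Likelihood ratio ordering means that $f_1/f_0$ is nondecreasing. The nonparametric maximum likelihood estimator under this constraint (Dykstra et al., 1995; Westling et al., 2023) uses only ranks, and its ROC curve is the empirical convex hull (Lloyd, 2002). Hu et al. (2022) obtained a smooth alternative by writing $\log(f_1/f_0)$ as a Bernstein polynomial of order $N$ with ordered coefficients. They proved consistency on a fixed scale when $N\to\infty$ and $N=o(n)$, where $n$ is the total sample size. They also recommended adding terms in the logarithm of the biomarker, and suggested exploring other transformations. In their simulations the selected order is nearly always one, so the scale largely determines the model.

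This raises the question of how much better a biomarker can be made to look by the choice of scale. Take healthy values $1,2,3$ and diseased values $2,3,4$. The empirical likelihood ratio is monotone, and the empirical Youden index is $1/3$. The fit of order one, without logarithmic terms, is $(2x-5)\log2$. It reports a Youden index of $13/27$, an excess of $0.148$. We shall see that no data set with equal group sizes is appreciably worse, whatever the order and scale.

Inference for the ROC curve and Youden index under density ratio models was developed by Qin and Zhang (2003), Yuan et al. (2021) and Liu et al. (2026). Chang et al. (2026) include a Box–Cox scale parameter, in a setting with imperfect labels. The theory in these papers takes the model to be correct. Sadatsafavi et al. (2022) compare model-based and empirical ROC curves to detect miscalibration. Owen (2007) and Glasserman and Li (2021) study logistic fits under extreme imbalance. We are not aware of a sharp bound on the excess. The best bound we can extract from classical results, namely Fano's inequality and that of Hellman and Raviv (1970), is $0.322$ for equal group sizes; see Remark 2.

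We determine the set of curves that the estimator can report, and deduce the sharp Youden bound and a nearly sharp AUC bound. Three ingredients are borrowed. We represent ROC curves by the predictiveness curves of Huang et al. (2007). Our two score equations are the calibration equations of Cox (1958). We also use the fact, standard in information theory, that an erasure channel is the most informative binary experiment with a given total variation distance.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 discusses what remains open. The regularity conditions are in the Appendix and the proofs are in the supplementary material.

## 2 Main results

### 2.1 The Bernstein polynomial estimator on an arbitrary scale

Let $X_1,\ldots,X_{n_0}$ and $Y_1,\ldots,Y_{n_1}$ be the healthy and diseased samples, and put $n=n_0+n_1$ and $\lambda=n_1/n\in(0,1)$. Let $t_1<\cdots<t_m$ be the distinct observed values, with counts $a_i$ and $b_i$ in the two samples. Write
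$$
g_i=\frac{a_i+b_i}{n},\qquad d_i=\frac{b_i}{a_i+b_i},\qquad r(p)=\log\frac{p}{1-p}-\log\frac{\lambda}{1-\lambda}.
$$

A *model* is a nonempty set $\mathcal K$ of nondecreasing functions on $\{t_1,\ldots,t_m\}$ such that $\alpha+\beta h\in\mathcal K$ whenever $h\in\mathcal K$, $\alpha\in\mathbb R$ and $\beta>0$. It may depend on the data. A *fit* is a maximizer $\hat h$ over $\mathcal K$ of
$$
\ell_n(h)=\sum_{i=1}^m g_i\{d_i\log p_i+(1-d_i)\log(1-p_i)\},\qquad p_i=r^{-1}\{h(t_i)\}.
$$
With $\hat p_i=r^{-1}\{\hat h(t_i)\}$, the estimates of $F_1$ and $F_0$ put masses $g_i\hat p_i/\lambda$ and $g_i(1-\hat p_i)/(1-\lambda)$ at $t_i$.

The Bernstein polynomial (BP) estimator of Hu et al. (2022) is the fit in the model
$$
h(x)=\alpha_0+\sum_{l=1}^N\alpha_lB_l^*(x^*;N)+\sum_{l=1}^N\alpha_{N+l}B_l^*(z^*;N),\qquad \alpha_1,\ldots,\alpha_{2N}\ge0. \tag{1}
$$
Here $B_l^*(x;N)=\sum_{k\ge l}\binom Nk x^k(1-x)^{N-k}$, and $x^*$ and $z^*$ are $x$ and $\log x$ mapped affinely from their sample ranges onto $[0,1]$. All our results hold with or without the last sum. The fit exists whenever some $X_i$ exceeds some $Y_k$. The BP estimator *on the scale* $\varphi$ is computed from $\varphi(X_i)$ and $\varphi(Y_k)$, where $\varphi$ is positive, continuous and strictly increasing.

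To compare scales, we index the probability of disease by pooled rank. A *profile* is a nondecreasing function $p:(0,1)\to[0,1]$ with $\int p=\lambda$. The set $\mathcal P$ of profiles carries the $L_1$ distance. A profile determines the concave ROC curve
$$
q\mapsto\Big(\int_q^1\frac{1-p}{1-\lambda},\ \int_q^1\frac p\lambda\Big),\qquad 0\le q\le1,
$$
whose summaries are
$$
J(p)=\frac{\int(p-\lambda)_+}{\lambda(1-\lambda)}=\max_q\frac{\int_q^1(p-\lambda)}{\lambda(1-\lambda)},\qquad AUC(p)=\frac12+\frac{\int(u-\frac12)p(u)\,du}{\lambda(1-\lambda)}.
$$

We identify a vector with the step function taking its values on consecutive intervals of lengths $g_1,\ldots,g_m$. A fit then gives a step function $\hat p$, and the estimated Youden index is $\hat J=J(\hat p)$. The area $AUC(\hat p)$ uses linear interpolation. The staircase area of Hu et al. is smaller, by at most $1/n_1$ when there are no ties.

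Let $\bar p$ be the slope of the greatest convex minorant of $q\mapsto\int_0^qd$. This is the isotonic regression of the $d_i$, and its ROC curve is the empirical convex hull. Thus $J(\bar p)$ equals the empirical Youden index $\tilde J$.

**Definition 1.** Let $\psi(p,\theta)=(p-\theta)r(p)$ for $0<p<1$ and $0\le\theta\le1$. For $p\in\{0,1\}$, let $\psi(p,\theta)$ be $0$ if $\theta=p$ and $+\infty$ otherwise. The *reportable set* of a profile $\theta$ is
$$
\mathcal A(\theta)=\{p\in\mathcal P:D(p,\theta)\le0\},\qquad D(p,\theta)=\int_0^1\psi\{p(u),\theta(u)\}\,du.
$$

**Proposition 1.** *Let $\theta,\theta'\in\mathcal P$.*

*(a) The set $\mathcal A(\theta)$ is convex and compact. It contains $\theta$ and the constant $\lambda$.*

*(b) If $\int_q^1\theta\le\int_q^1\theta'$ for all $q$, then $\mathcal A(\theta)\subset\mathcal A(\theta')$.*

*(c) Every fit, in every model, satisfies $\hat p\in\mathcal A(\bar p)$.*

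**Remark 1.** Part (c) covers any maximum likelihood logistic regression with an intercept, if its fitted linear predictor is taken as the biomarker. The same is therefore true of Theorems 1 and 2.

### 2.2 Finite-sample bounds for the summary statistics

Nothing is assumed about the distribution of the data in this subsection. For $0\le j\le1$, define the *erasure profile* $e_j$ to equal $0$, $\lambda$ and $1$ on consecutive cells of lengths $(1-\lambda)j$, $1-j$ and $\lambda j$. It describes a test that reveals the true status with probability $j$ and is otherwise uninformative. Put
$$
\Psi_\lambda(j)=\max\{J(p):p\in\mathcal A(e_j)\},\qquad c_\lambda=\sup_{0\le j\le1}\{\Psi_\lambda(j)-j\}.
$$

**Theorem 1.** *(a) Every fit satisfies $\hat J\le\Psi_\lambda(\tilde J)\le\tilde J+c_\lambda$. The maximum defining $\Psi_\lambda$ is attained by a profile with at most four values.*

*(b) For $0<j<1$, $\Psi_{1/2}(j)$ is the maximum of $(1-j)s_0+js_1$ over $s_0,s_1\in[0,1)$ subject to*
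$$
(1-j)\,s_0\operatorname{artanh}s_0\le j\,(1-s_1)\operatorname{artanh}s_1. \tag{2}
$$
*Moreover,*
$$
c_{1/2}=\sup_{0<x<y}\frac{y-x}{y\coth x+x(1+e^{2y})/2},\qquad 0.1520<c_{1/2}<0.1522. \tag{3}
$$

*(c) If $\lambda\ne1/2$ and $0<j<1$, then $\Psi_\lambda(j)>\Psi_{1/2}(j)$. Also $c_\lambda=c_{1-\lambda}$, and*
$$
1-c_\lambda\sim\frac{2\log\log(1/\lambda)}{\log(1/\lambda)}\qquad\text{as }\lambda\to0.
$$

**Theorem 2.** *Let $n_0=n_1$ and $A=AUC(\bar p)-1/2$. Every fit satisfies*
$$
AUC(\hat p)-\frac12\le\frac A2+\sqrt{\frac{5A}{48(1-A)}}\qquad\text{and}\qquad AUC(\hat p)\le AUC(\bar p)+\frac1{15}.
$$

Corollary 1 below addresses the sharpness of these bounds. First we ask whether a different convex model could remove the excess.

**Theorem 3.** *Fix $t_1<\cdots<t_m$, a rational $\lambda\in(0,1)$ and a closed convex model $\mathcal K$. The following are equivalent.*

*(i) $\hat J\le\tilde J$ for every data set on these points with $n_1/n=\lambda$ and all $a_i,b_i\ge1$.*

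*(ii) For some $S\subset\{1,\ldots,m-1\}$, the model consists of all nondecreasing $h$ with $h(t_{k+1})=h(t_k)$ for $k\notin S$.*

Every nonconstant function in (1) is strictly increasing. Hence no BP model satisfies (ii) when $m\ge3$.

**Remark 2.** Let $\lambda=1/2$, and let $H$ be the binary entropy in bits. By the score equations, $\int H(\hat p)$ equals the minimized log loss, which is at least $\int H(\bar p)$. The inequalities of Fano and of Hellman and Raviv then give
$$
1-\tilde J\le H\{(1-\hat J)/2\}. \tag{4}
$$
This yields only $\hat J-\tilde J\le\log_2(5/4)\approx0.322$.

**Remark 3.** Theorems 1 and 2 depend on the data only through the weights $g_i$ and proportions $d_i$. Giving each sample total weight $1/2$ therefore secures the balanced bounds for any $n_0$ and $n_1$.

### 2.3 Asymptotic properties

Let $G=\lambda F_1+(1-\lambda)F_0$. The true profile is
$$
\theta(u)=\frac{\lambda f_1(x)}{\lambda f_1(x)+(1-\lambda)f_0(x)}\quad\text{at }x=G^{-1}(u).
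$$
It does not depend on the scale. The next theorem shows that $\mathcal A(\theta)$ is exactly the set of possible limits of the BP estimator.

**Theorem 4.** *Suppose that Conditions A1 and A2 hold.*

*(a) Almost surely, the $L_1$ distance from $\hat p$ to $\mathcal A(\theta)$ tends to zero, uniformly over all models and fits. This includes orders and scales chosen from the data.*

*(b) Let $p\in\mathcal A(\theta)$, and let $N_n$ satisfy Condition A3. There are nonrandom scales $\varphi_n$ on which the BP estimators $\hat p_N$ of order $N$ satisfy*
$$
\max_{1\le N\le N_n}\|\hat p_N-p\|_1=o_p(1).
$$
*If $N_n$ is bounded and $\delta>0$, a single scale, not depending on $n$, makes this maximum smaller than $\delta$ with probability tending to one.*

Part (b) covers any rule for selecting an order up to $N_n$. It is compatible with the consistency theorem of Hu et al., where the scale is fixed and $N\to\infty$. It shows that their convergence is not uniform over scales unless $F_0=F_1$.

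**Corollary 1.** *Fix $N\ge1$ and suppose that Condition A1 holds.*

*(a) For $0<j<1$ and $\delta>0$, there are a pair satisfying Condition A2 with Youden index $j$, and a fixed scale, such that the BP estimator has $\hat J>\Psi_\lambda(j)-\delta$ with probability tending to one. In particular, $c_\lambda$ cannot be lowered in Theorem 1.*

*(b) If $\lambda=1/2$, there are a pair satisfying Condition A2, and a fixed scale, such that the BP estimator has $AUC(\hat p)>AUC(\bar p)+1/18$ with probability tending to one.*

We can also find the most favourable report for a given ROC curve. In the next theorem, $w(u)=u$ corresponds to the AUC. Taking $w(u)=I(u>q)$ and maximizing over $q$ gives the Youden index.

**Theorem 5.** *(a) Let $\theta\in\mathcal P$ be nonconstant with $0<\theta<1$. Let $w$ be bounded, nondecreasing and nonconstant on $(0,1)$. Then $\int wp$ has a unique maximizer over $\mathcal A(\theta)$. It is characterized by*
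$$
r\{p(u)\}+\frac{p(u)-\theta(u)}{p(u)\{1-p(u)\}}=a+b\,w(u),\qquad\int p=\lambda,\qquad D(p,\theta)=0, \tag{5}
$$
*for some $a\in\mathbb R$ and $b>0$. In particular, no member of $\mathcal A(\theta)$ has a larger AUC than $\theta$ if and only if $r\{\theta(u)\}$ is affine in $u$.*

*(b) Suppose that $\theta_\tau\in\mathcal P$ and $(\theta_\tau-\lambda)/\tau\to f\ne0$ in $L_2$ as $\tau\downarrow0$. Then $\{\mathcal A(\theta_\tau)-\lambda\}/\tau$ converges, in the Hausdorff distance induced by $L_1$, to*
$$
\Big\{k\text{ nondecreasing}:\ \int k=0,\ \ \|k-f/2\|_2\le\|f\|_2/2\Big\}. \tag{6}
$$

**Remark 4.** There is no corresponding protection against understatement. The constant profile always belongs to $\mathcal A(\theta)$. By Theorem 4, any biomarker satisfying Condition A2 can therefore be reported as useless.

## 3 Numerical examples

### 3.1 The worst case for equal group sizes

Table 1 evaluates (2) and (4) at the three Youden indices used in the simulations of Hu et al.

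**Table 1.** Upper bounds for $\hat J$ when $n_0=n_1$, to two decimals

| $\tilde J$ | 0.30 | 0.50 | 0.70 |
|---|---|---|---|
| Sharp bound $\Psi_{1/2}(\tilde J)$ | 0.45 | 0.64 | 0.80 |
| Entropy bound (4) | 0.62 | 0.78 | 0.89 |

The example in Section 1 gives equality in (2) with $j=1/3$, $s_0=1/3$ and $s_1=7/9$. Its excess of $4/27$ is within $0.005$ of $c_{1/2}$.

### 3.2 Weak normal biomarkers

Let $F_0=N(0,1)$ and $F_1=N(\tau,1)$, and let $\Phi$ be the standard normal distribution function. Since $\Phi^{-1}\le G^{-1}\le\Phi^{-1}+\tau$, dominated convergence shows that Theorem 5(b) applies with $f=\lambda(1-\lambda)\Phi^{-1}$. For nondecreasing $w$, the maximum of $\int wk$ over (6) is
$$
\frac12\Big\{\int wf+\Big\|w-\int w\Big\|_2\,\|f\|_2\Big\},
$$
because the function attaining equality in the Cauchy–Schwarz inequality is nondecreasing. For $w=I(u>q)$, both terms are largest at $q=1/2$.

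Hence, as $\tau\to0$, the largest ratios of reportable to true values tend to
$$
\frac{1+\sqrt{\pi/3}}2\approx1.012\ \text{ for }AUC-\tfrac12,\qquad\frac{1+\sqrt{\pi/2}}2\approx1.127\ \text{ for }J.
$$
For such a biomarker the scale can hardly inflate the AUC, but it can inflate the Youden index by about one eighth.

## 4 Conclusion

We have identified the ROC curves that the BP estimator can report as the scale varies. With equal group sizes, the fit can discard all the information in a biomarker, but it can add at most $0.152\ldots$ to the Youden index and at most $1/15$ to the area of the convex hull. With extreme imbalance, a nearly useless biomarker can be reported as nearly perfect. These are worst-case statements, and the scales built in the proof of Theorem 4 are deliberately extreme.

Two questions remain. First, we have only placed the best AUC constant in $(1/18,1/15]$. Theorem 5 solves the problem for each ROC curve, but we have not maximized over curves. Second, it would be useful to know how much of the reportable set can be reached within a small family of scales, such as the Box–Cox family.

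## Appendix: Regularity Conditions

These conditions are used only in Theorem 4 and Corollary 1.

**A1.** The data are independent random samples from $F_0$ and $F_1$, and $n\to\infty$ with $n_1/n=\lambda\in(0,1)$ fixed.

**A2.** The densities $f_0$ and $f_1$ are positive on a common open interval and vanish outside it. The ratio $f_1/f_0$ is nondecreasing on that interval.

**A3.** The integers $N_n\ge1$ satisfy $N_n/n\to0$.

---

# Supplementary Material

Sections S1–S4 prove the finite-sample results, and Sections S5–S7 prove the asymptotic ones.

## S1 Proof of Proposition 1

We first collect some properties of $\psi$. For $0<p<1$,
$$
\frac{\partial\psi}{\partial p}=r(p)+\frac{p-\theta}{p(1-p)},\qquad\frac{\partial^2\psi}{\partial p^2}=\frac{p(1-\theta)+\theta(1-p)}{p^2(1-p)^2}>0. \tag{S1}
$$
The values at $p=0,1$ are the one-sided limits, so $\psi(\cdot,\theta)$ is convex on $[0,1]$.

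Since $\psi$ is affine in $\theta$, it is at least $\min\{p\,r(p),(p-1)r(p)\}$. This minimum is continuous and tends to zero as $p$ tends to $0$ or $1$. Hence $\psi$ is bounded below and lower semicontinuous on $[0,1]^2$. By Fatou's lemma,
$$
D(p,\theta)\le\liminf D(p_k,\theta_k)\quad\text{if }p_k\to p\text{ and }\theta_k\to\theta\text{ a.e.} \tag{S2}
$$

We also use the following consequence of integration by parts. For bounded $k$ and bounded nondecreasing $R$,
$$
\int k=0\ \text{ and }\ \int_q^1k\ge0\text{ for all }q\quad\Longrightarrow\quad\int kR\ge0. \tag{S3}
$$

**Part (a).** Convexity follows from (S1). Compactness follows from Helly's selection theorem and (S2). Finally, $D(\theta,\theta)=D(\lambda,\theta)=0$.

**Part (b).** Let $p\in\mathcal A(\theta)$ and $p_\epsilon=(1-\epsilon)p+\epsilon\lambda$. Then $p_\epsilon\in\mathcal A(\theta)$ and $r(p_\epsilon)$ is bounded. By (S3) with $k=\theta'-\theta$, we have $D(p_\epsilon,\theta')\le D(p_\epsilon,\theta)\le0$. Let $\epsilon\to0$ and use (S2).

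**Part (c).** The function $(\alpha,\beta)\mapsto\ell_n(\alpha+\beta\hat h)$ has a local maximum at $(0,1)$. Therefore
$$
\int(d-\hat p)=0,\qquad\int(d-\hat p)\,r(\hat p)=0.
$$
The first equation gives $\hat p\in\mathcal P$. By (S3) with $k=\bar p-d$, the second gives $D(\hat p,\bar p)\le\int(\hat p-d)r(\hat p)=0$. ∎

We record two further facts. First, the model (1) is a finitely generated, hence closed, cone in $\mathbb R^m$. A direction along which $\ell_n$ does not tend to $-\infty$ must be nonnegative at every $Y_k$ and nonpositive at every $X_i$. Members of (1) are constant or strictly increasing, so no nonzero member is such a direction when some $X_i$ exceeds some $Y_k$. The fit then exists, and its values are unique by strict concavity.

Second, call $p\in\mathcal P$ *strictly feasible* for $\theta$ if it is bounded away from $0$ and $1$ and $D(p,\theta)<0$. If $\theta$ is nonconstant, then $(\lambda+\theta)/2$ is strictly feasible, since its integrand is negative wherever $\theta\ne\lambda$. Taking convex combinations with it shows that strictly feasible profiles are dense in $\mathcal A(\theta)$.

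## S2 Proof of Theorem 1

**Part (a).** If $\theta\in\mathcal P$ and $J(\theta)=j$, then
$$
\int_q^1(\theta-\lambda)\le\min\{\lambda q,\ \lambda(1-\lambda)j,\ (1-\lambda)(1-q)\}=\int_q^1(e_j-\lambda).
$$
Proposition 1 gives $\hat p\in\mathcal A(\bar p)\subset\mathcal A(e_{\tilde J})$, which proves the bound.

Now take a maximizer $p\in\mathcal A(e_j)$. Cut $(0,1)$ at the jumps of $e_j$ and at a point where $p$ crosses $\lambda$, and average $p$ over each piece. This preserves monotonicity, the mean and $J(p)$. By Jensen's inequality it does not increase $D(p,e_j)$. There are at most four pieces.

**Part (b).** Put $T=2p-1$ and $V=2e_j-1$. Then $J(p)=\int|T|$, and
$$
\psi(p,e_j)=(T-V)\operatorname{artanh}T\ge(|T|-|V|)\operatorname{artanh}|T|,
$$
with the boundary conventions of Definition 1. Let $s_0$ be the mean of $|T|$ on the middle cell, and $s_1$ its mean on the two outer cells. Then $J(p)=(1-j)s_0+js_1$. If $D(p,e_j)\le0$, Jensen's inequality gives (2), where for the moment we allow $s_1=1$ with right side zero.

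The feasible set for (2) is then compact. The maximum exceeds $j$, because $s_1=1-\epsilon$ permits an $s_0$ of order at least $\sqrt\epsilon$. If $s_1\in\{0,1\}$ then $s_0=0$, and if $s_0=0$ the objective is at most $j$. So every maximizer has $s_0>0$ and $0<s_1<1$.

Conversely, let $(s_0,s_1)$ satisfy (2), which can be written as
$$
(1-j)s_0\operatorname{artanh}s_0+js_1\operatorname{artanh}s_1\le j\operatorname{artanh}s_1.
$$
If $s_0>s_1$, replace both by $(1-j)s_0+js_1$. This lowers the left side, raises the right side and preserves the objective. We may thus assume $s_0\le s_1$. Let $T$ equal $-s_1,-s_0,s_0,s_1$ on intervals of lengths $j/2,(1-j)/2,(1-j)/2,j/2$. The resulting profile lies in $\mathcal A(e_j)$, which proves the formula for $\Psi_{1/2}$.

Write $s_0=\tanh x$ and $s_1=\tanh y$. The excess $(1-j)s_0-j(1-s_1)$ decreases in $j$, and (2) says that $j\ge s_0x/\{s_0x+(1-s_1)y\}$. Substituting the smallest permitted $j$ gives the ratio in (3). At $(x,y)=(0.305,1.175)$ this ratio exceeds $0.15202$.

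For the upper bound, take $\mu=1.594$. By (2), the excess is at most
$$
(1-j)(1-\mu x)\tanh x+j\,\frac{2(\mu y-1)}{1+e^{2y}}.
$$
The function $(1-\mu x)\tanh x$ is concave on $[0,1/\mu]$ and negative beyond. At $x=0.304$ its value is below $0.15204$ and its slope lies in $(0,0.00041)$. Its tangent there therefore bounds it by $0.15218$.

The last fraction is at most $c=0.1521$, because
$$
\min_y\{ce^{2y}-2\mu y+2+c\}=\mu-\mu\log(\mu/c)+2+c>0.
$$
Hence $c_{1/2}<0.1522$.

**Part (c).** The map $p(u)\mapsto1-p(1-u)$ shows that $c_\lambda=c_{1-\lambda}$. We prove the other claims in three steps.

*Step 1: comparison with $\lambda=1/2$.* Take a maximizer $s_0=\tanh x$, $s_1=\tanh y$ in (2). We build a function $p$, not necessarily monotone, for the given $\lambda$. Write
$$
k=\frac{p-\lambda}{\lambda(1-\lambda)}=\frac{e^{r(p)}-1}{1-\lambda+\lambda e^{r(p)}}.
$$
On the middle cell of $e_j$, let $r(p)$ take the values $\pm2x$, in proportions that give $k$ mean zero. The reciprocals of the two values of $|k|$ add up to $\coth x$. On this cell, $k_+$ therefore has mean $s_0$, and $k\,r(p)$ has mean $4xs_0$.

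On the lower and upper cells, set $p=\lambda(1-s_1)$ and $p=\lambda+(1-\lambda)s_1$, respectively. Then $\int p=\lambda$ and $\int k_+=\Psi_{1/2}(j)$, while
$$
\frac{D(p,e_j)}{\lambda(1-\lambda)}=4(1-j)xs_0-j(1-s_1)\log\Big\{1+\frac{s_1}{\lambda(1-\lambda)(1-s_1)^2}\Big\}.
$$
The logarithm equals $4y$ at $\lambda=1/2$ and is strictly larger otherwise. By (2), $D(p,e_j)<0$ when $\lambda\ne1/2$.

Replace $p$ by its increasing rearrangement. This preserves $\int p$, $\int k_+$ and $\int p\,r(p)$. By the Hardy–Littlewood inequality it does not decrease $\int e_j\,r(p)$, so the new profile is strictly feasible. For small $\epsilon>0$, the profile $\lambda+(1+\epsilon)(p-\lambda)$ then lies in $\mathcal A(e_j)$. Its Youden index is $(1+\epsilon)\Psi_{1/2}(j)$.

*Step 2: a lower bound for $c_\lambda$.* Let $L=\log(1/\lambda)\to\infty$, fix $\epsilon>0$, and put $j=(2+\epsilon)(\log L)/L$. Set $p=1/L$ on the upper cell, $p=\lambda L$ on an interval of length $\omega$ immediately to its left, and $p=\lambda/L$ elsewhere. The condition $\int p=\lambda$ gives $\omega=\{1+O(1/L)\}/L$. For small $\lambda$ this is a profile, and
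$$
J(p)=\frac{(1-\lambda j-\omega)(1-1/L)}{1-\lambda}=1-O(1/L).
$$

The upper cell contributes $-\{1+o(1)\}\lambda jL$ to $D(p,e_j)$. Each of the two parts of the middle cell contributes at most $\{1+o(1)\}\lambda\log L$. The contribution of the lower cell is negative. Thus $p\in\mathcal A(e_j)$ for small $\lambda$, and $1-c_\lambda\le\{2+\epsilon+o(1)\}(\log L)/L$.

*Step 3: an upper bound for $c_\lambda$.* Let $p\in\mathcal A(e_j)$ for any $j$, and put $\delta=1-J(p)+j$, so that $j\le\delta$. We must show $\delta\ge\{2-o(1)\}(\log L)/L$, and may assume $\delta\le2(\log L)/L$.

Define $k$ as in Step 1. Then $-1/(1-\lambda)\le k\le1/\lambda$ and $\int k_+=\int k_-=J(p)>j$. The upper cell contributes at most $j$ to $\int k_+$, and the lower cell at most $j$ to $\int k_-$. Hence $k$ changes sign in the middle cell. The subsets $M_+$ and $M_-$ of that cell on which $k$ is positive and negative satisfy $\int_{M_\pm}|k|\ge1-\delta$.

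It follows that $|M_-|\ge(1-\delta)(1-\lambda)$ and $|M_+|\le\delta+\lambda$. So the mean of $p$ is at least $\lambda/(\delta+\lambda)$ on $M_+$ and at most $\lambda(\delta+\lambda)$ on $M_-$. Since $|r(p)|\ge|\log(p/\lambda)|$, Jensen's inequality on each set gives
$$
\int_{M_+\cup M_-}\psi(p,\lambda)\ge2\lambda(1-\lambda)(1-\delta)\log\frac1{\delta+\lambda}\ge\{2-o(1)\}\lambda\log L.
$$

For small $\lambda$ we have $\psi(p,1)\ge-(L+1)$ and $\psi(p,0)\ge-\lambda$. The outer cells thus contribute at least $-\lambda j(L+2)$. As $D(p,e_j)\le0$ and $j\le\delta$, we obtain $\delta(L+2)\ge\{2-o(1)\}\log L$. ∎

## S3 Proof of Theorem 2

Put $T=2\hat p-1$, $V=2\bar p-1$, $w(u)=2u-1$ and $\sigma^2=\int V^2$. Then $AUC(\hat p)-1/2=\int wT$ and $A=\int wV$.

*Step 1: a quadratic lower bound for $\psi$.* We first show that
$$
(1-s)(\operatorname{artanh}s-s)\le1/16,\qquad0\le s<1. \tag{S4}
$$
The left side tends to zero at both ends. Its critical points are the zeros of $\operatorname{artanh}s-s-s^2/(1+s)$. This function vanishes at $0$, and its derivative has the sign of $s^2+s-1$, so it has one positive zero. It is negative at $0.84$, so the zero exceeds $0.84$. At the zero, the left side of (S4) equals $s^2(1-s)/(1+s)$, which is below $0.0614$ on $[0.84,1]$. This proves (S4).

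The product $(V-T)(\operatorname{artanh}T-T)$ is positive only if $T=sV$ with $0<s<1$. In that case the power series of $\operatorname{artanh}$ and (S4) bound it by $V^4/16\le V^2/16$. Therefore
$$
\psi(\hat p,\bar p)=(T-V)\operatorname{artanh}T\ge(T-V)T-\frac{V^2}{16}=\Big(T-\frac V2\Big)^2-\frac{5V^2}{16}.
$$
Proposition 1(c) gives $\|T-V/2\|_2^2\le5\sigma^2/16$. Since $\|w\|_2^2=1/3$,
$$
\int wT\le\frac A2+\sigma\sqrt{5/48}. \tag{S5}
$$

*Step 2: a bound for $\sigma$.* Let $V_1$ and $V_2$ be the values of $V$ at two independent uniform points. They have mean zero, and $E|V_1-V_2|=2A$ because $V$ is nondecreasing. They lie in $[-1,1]$, so $|V_1-V_2|\le1-V_1V_2$. Hence
$$
E|V_1-V_2|^3\le E\{(V_1-V_2)^2(1-V_1V_2)\}=2\sigma^2(1+\sigma^2).
$$
By the Cauchy–Schwarz inequality,
$$
(2\sigma^2)^2\le E|V_1-V_2|\;E|V_1-V_2|^3\le4A\sigma^2(1+\sigma^2).
$$
Thus $\sigma^2\le A/(1-A)$, and (S5) gives the first inequality of the theorem.

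*Step 3: the constant.* If $A\ge13/30$, the second inequality follows from $AUC(\hat p)\le1$. Otherwise it suffices to show $5A/\{48(1-A)\}\le(1/15+A/2)^2$, that is,
$$
16-151A+660A^2-900A^3\ge0.
$$
This cubic is positive at $0$ and at $13/30$. Its only local minimum, near $A=0.183$, exceeds $4$. ∎

## S4 Proof of Theorem 3

Under (ii), the fit is the isotonic regression of the data pooled into bins. Then $\hat J$ is the empirical Youden index over the bin boundaries, and (i) follows.

Suppose that (ii) fails. The increment vectors $(h(t_{k+1})-h(t_k))_{k<m}$, for $h\in\mathcal K$, form a closed convex cone $\mathcal C\subset[0,\infty)^{m-1}$. Let $S$ be the union of their supports. Since (ii) fails, some coordinate vector $\mathbf e_l$ with $l\in S$ is not in $\mathcal C$.

Let $v$ be the Euclidean projection of $\mathbf e_l$ onto $\mathcal C$, and put $E=\mathbf e_l-v$. Then
$$
\langle E,v'\rangle\le0\ \text{ for all }v'\in\mathcal C,\qquad\langle E,v\rangle=0. \tag{S6}
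$$
We have $v\ne0$ because $l\in S$. Also, $v$ is not a positive multiple of $\mathbf e_l$. So there is $k\ne l$ with $v_k>0$, and $E_k=-v_k<0$.

Choose $h\in\mathcal K$ with increments $v$ and $h(t_k)<0<h(t_{k+1})$. Put $p_i=r^{-1}\{h(t_i)\}$, so that $p_k<\lambda<p_{k+1}$. Choose positive weights with $\sum g_i=1$ and $\sum g_ip_i=\lambda$. With $E_0=E_m=0$, define
$$
d_i=p_i+\epsilon(E_{i-1}-E_i)/g_i.
$$
For small $\epsilon>0$, all $d_i$ lie in $(0,1)$, and $\sum g_id_i=\lambda$.

If $h'\in\mathcal K$ has increments $v'$, summation by parts gives $\sum g_i(d_i-p_i)h'(t_i)=\epsilon\langle E,v'\rangle$. By (S6) and concavity, $h$ is the fit for $(g,d)$. Moreover,
$$
\lambda(1-\lambda)\tilde J=\max_{0\le s\le m}\Big\{\sum_{i>s}g_i(p_i-\lambda)+\epsilon E_s\Big\}.
$$
The sum has its unique maximum, $\lambda(1-\lambda)\hat J$, at $s=k$. Since $E_k<0$, we get $\tilde J<\hat J$ for small $\epsilon$.

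The likelihood is strictly concave and coercive, locally uniformly in $(g,d)$, so the fit depends continuously on $(g,d)$. The strict inequality therefore persists at nearby rational $(g,d)$ with $\sum g_i=1$ and $\sum g_id_i=\lambda$. These values come from a data set, so (i) fails. ∎

## S5 Proof of Theorem 4

**Part (a).** By the Glivenko–Cantelli theorem, $\int_0^qd$ converges almost surely, uniformly in $q$, to the convex function $\int_0^q\theta$. So does its greatest convex minorant. Hence $\bar p\to\theta$ at every continuity point of $\theta$.

On this event, take any sequence $p_n\in\mathcal A(\bar p)$. Every subsequence has a further subsequence converging a.e. and in $L_1$. By (S2) the limit lies in $\mathcal A(\theta)$. Proposition 1(c) now gives the claim.

**Part (b).** If $\theta$ is constant, then $\mathcal A(\theta)=\{\lambda\}$ and Part (a) applies. Assume that $\theta$ is nonconstant. Let $\mathcal A_0$ consist of the profiles $p$ with $D(p,\theta)=0$ for which $r(p)$ extends to a continuous, strictly increasing function on $[0,1]$. The proof has three steps.

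*Step 1: $\mathcal A_0$ is dense in $\mathcal A(\theta)$.* It suffices to approximate a strictly feasible $p$. On profiles with values in a fixed compact subset of $(0,1)$, the map $D(\cdot,\theta)$ is $L_1$-continuous. We may therefore assume that $R=r(p)$ is continuous and strictly increasing on $[0,1]$.

For $0<\eta<\lambda$ and $M\ge0$, put
$$
p_M(u)=r^{-1}\{R(u)+M(u-1+\eta)_+-\gamma_M\},
$$
where $\gamma_M\ge0$ is determined by $\int p_M=\lambda$. The constant $\gamma_M$ is continuous in $M$, and it is bounded because $\eta<\lambda$. Since $p_M\le p$ on $(0,1-\eta)$, we have $\|p_M-p\|_1\le2\eta$.

As $M\to\infty$, $p_M\to1$ on $(1-\eta,1)$, where $\theta<1$ by Condition A2. Fatou's lemma gives $D(p_M,\theta)\to\infty$. This quantity is continuous in $M$ and negative at $M=0$, so it vanishes for some $M$.

*Step 2: a scale on which the model is almost linear.* Fix $p\in\mathcal A_0$ and put $R=r(p)$. Constants $C$ below depend only on $R$ and $\lambda$. Take small $\epsilon,\eta>0$, possibly depending on $n$, such that
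$$
n\eta\to\infty,\qquad\epsilon\sup|R|\le1/4,\qquad\kappa:=N_n\epsilon+\eta/\epsilon\le1.
$$
Choose a continuous, strictly increasing $\chi:[0,1]\to[1,3]$ with
$$
\chi=2+\epsilon R\ \text{ on }[\eta,1-\eta],\qquad\chi(\eta/2)=3/2,\qquad\chi(1-\eta/2)=5/2.
$$
We use the scale $\varphi=\chi\circ G$.

For an observation $x$, write $U=G(x)$, and call it *outer* if $U\notin[\eta,1-\eta]$. With probability tending to one, the following hold: the fit exists, at most $3n\eta$ observations are outer, the smallest transformed value lies in $[1,3/2]$, and the largest lies in $[5/2,3]$. We work on this event.

For transformed values in $[7/4,9/4]$, both $x^*$ and $z^*$ stay in a fixed compact subset of $(0,1)$. The derivative of $B_l^*(y;N)$ is a positive multiple of $y^{l-1}(1-y)^{N-l}$. Hence each basis function in (1) satisfies $|h''|\le CNh'$ on $[7/4,9/4]$. The coefficients are nonnegative, so every $h$ in the model satisfies this inequality too.

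Put $\alpha=h(2)$ and $\beta=\epsilon h'(2)\ge0$. Grönwall's inequality gives, for all $N\le N_n$,
$$
|h\{\chi(u)\}-\alpha-\beta R(u)|\le CN_n\epsilon\beta,\qquad\eta\le u\le1-\eta. \tag{S7}
$$

*Step 3: convergence of the fit.* Let $p_{\alpha,\beta}=r^{-1}(\alpha+\beta R)$ and
$$
\ell(\alpha,\beta)=\int\{\theta\log p_{\alpha,\beta}+(1-\theta)\log(1-p_{\alpha,\beta})\}.
$$
This function is strictly concave. Its gradient vanishes at $(0,1)$ because $p\in\mathcal A_0$. So for each $\rho>0$ there is $c(\rho)>0$ such that
$$
\ell(0,1)-\ell(\alpha,\beta)\ge c(\rho)(1+|\alpha|+|\beta|)\quad\text{if }|\alpha|+|\beta-1|\ge\rho. \tag{S8}
$$

In each sample, the log-likelihood term of $\alpha+\beta R(U)$ is monotone in $U$ and bounded by $C(1+|\alpha|+\beta)$. By integration by parts and the Glivenko–Cantelli theorem, the average of these terms differs from $\ell(\alpha,\beta)$ by $(1+|\alpha|+\beta)o_p(1)$, uniformly in $(\alpha,\beta)$.

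Each log-likelihood term is nonpositive and 1-Lipschitz in the value of $h$. Dropping the outer terms and applying (S7), we obtain, uniformly over the model and over $N\le N_n$,
$$
\ell_n(h)\le\ell(\alpha,\beta)+(1+|\alpha|+\beta)\{C\kappa+o_p(1)\}. \tag{S9}
$$

Since $\sum_{l=1}^NB_l^*(y;N)=Ny$, every model (1) contains $h_0(x)=(x-2)/\epsilon$. This function equals $R(U)$ except at outer observations, where $|h_0|\le1/\epsilon$. Thus
$$
\ell_n(\hat h)\ge\ell_n(h_0)\ge\ell(0,1)-C\kappa-o_p(1). \tag{S10}
$$

Fix $\rho\le1$, and suppose that $2C\kappa\le c(\rho)/2$. By (S8)–(S10), with probability tending to one, all fits of order $N\le N_n$ have $|\hat\alpha|+|\hat\beta-1|<\rho$. The pooled sample quantiles of $U$ converge uniformly to the identity. With (S7), this gives
$$
\max_{N\le N_n}\|\hat p_N-p\|_1\le C(\rho+\kappa)+o_p(1).
$$

If $N_n$ is bounded, fixed values of $\epsilon$ and $\eta$ make $\kappa$ as small as we wish. Together with Step 1, this proves the statement about a single scale.

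In general, put $\xi=(N_n/n)^{1/3}$, $\epsilon=\xi/N_n$ and $\eta=\xi^2/N_n$. Then $n\eta=1/\xi\to\infty$ and $\kappa=2\xi\to0$. This proves the convergence for $p\in\mathcal A_0$. Step 1 and a diagonal argument extend it to all of $\mathcal A(\theta)$. ∎

## S6 Proof of Corollary 1

Every $\theta\in\mathcal P$ with $0<\theta<1$ is the true profile of a pair satisfying Condition A2, namely $f_1=\theta/\lambda$ and $f_0=(1-\theta)/(1-\lambda)$ on $(0,1)$. Also, a strictly feasible profile remains so under small $L_1$ perturbations of $\theta$.

**Part (a).** Choose $p$ strictly feasible for $e_j$ with $J(p)>\Psi_\lambda(j)-\delta$. The profile $\theta=(1-\epsilon)e_{j/(1-\epsilon)}+\epsilon\lambda$ has $0<\theta<1$ and $J(\theta)=j$. For small $\epsilon$ we have $p\in\mathcal A(\theta)$. Apply Theorem 4(b). Since $\tilde J\to j$, no constant below $c_\lambda$ is valid in Theorem 1.

**Part (b).** Let $V=2\theta-1$ equal $-1/6$ on $(0,6/7)$ and $1$ on $(6/7,1)$. Let $T=2p-1$ increase linearly from $-5/36-0.325$ to $-5/36+0.325$ on the first interval, and equal $5/6$ on the second. Both functions have mean zero.

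The function $(T+1/6)\operatorname{artanh}T$ has the primitive
$$
\frac{T^2-1}2\operatorname{artanh}T+\frac T2+\frac16\Big\{T\operatorname{artanh}T+\frac12\log(1-T^2)\Big\}.
$$
Its mean on the first interval is therefore below $0.0328$. Since $\operatorname{artanh}(5/6)/36>0.0333$,
$$
D(p,\theta)<\tfrac67(0.0328-0.0333)<0.
$$
Moreover,
$$
AUC(p)-AUC(\theta)=\frac{12\times0.325}{49}-\frac1{42}>0.0557>\frac1{18}.
$$
Both strict inequalities persist when $\theta$ is replaced by $(1-\epsilon)\theta+\epsilon/2$ for small $\epsilon$. Apply Theorem 4(b), and recall from Section S5 that $\bar p$ converges to the true profile. ∎

## S7 Proof of Theorem 5

**Part (a).** By (S1), $\partial\psi/\partial p$ increases from $-\infty$ to $\infty$ in $p$, and it decreases in $\theta$. So $yp-\psi(p,\theta)$ has a unique maximizer $\pi(y,\theta)\in(0,1)$, which is continuous and increasing in both arguments.

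For $b\ge0$, let $p_b=\pi(a_b+bw,\theta)$, with $a_b$ determined by $\int p_b=\lambda$. Then $p_b$ is a profile, and it uniquely maximizes $b\int wp-D(p,\theta)$ over $\mathcal P$. For bounded $b$, it stays in a compact subset of $(0,1)$. Hence $D(p_b,\theta)$ is continuous in $b$. It is negative at $b=0$ because strictly feasible profiles exist.

Suppose that it stays negative for all $b$. As $b\to\infty$, a subsequence of $p_b$ converges to some $p_\infty\in\mathcal A(\theta)$. Since $D$ is bounded below, and finite on a dense subset of $\mathcal P$, the limit maximizes $\int wp$ over $\mathcal P$. Comparison with $I(u>1-\lambda)$ shows that, almost everywhere, $p_\infty=1$ where $w>w(1-\lambda)$ and $p_\infty=0$ where $w<w(1-\lambda)$. One of these sets has positive measure. As $0<\theta<1$, this gives $D(p_\infty,\theta)=\infty$, a contradiction.

Hence $D(p_b,\theta)=0$ for some $b>0$, and this $p_b$ solves (5). For any such $b$ and any $p\in\mathcal A(\theta)$,
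$$
b\int wp\le b\int wp-D(p,\theta)\le b\int wp_b-D(p_b,\theta)=b\int wp_b,
$$
with equality only if $p=p_b$. This proves uniqueness and the characterization. Finally, $p=\theta$ solves (5) with $w(u)=u$ exactly when $r(\theta)$ is affine.

**Part (b).** Put $f_\tau=(\theta_\tau-\lambda)/\tau$. We need two pointwise bounds. First,
$$
\psi(p,\theta)\ge-C(\theta-\lambda)^2.
$$
Indeed, $\psi$ is negative only for $p$ between $\lambda$ and $\theta$. The bound follows from the Lipschitz property of $r$ when $\theta$ is near $\lambda$, and from the lower boundedness of $\psi$ otherwise. Second, $r'\ge4$ gives $\psi(p,\theta)\ge4(p-\lambda)(p-\theta)$ whenever the right side is nonnegative.

Suppose that $\lambda+\tau k_\tau\in\mathcal A(\theta_\tau)$. The two bounds give
$$
4\int\{k_\tau(k_\tau-f_\tau)\}_+\le C\|f_\tau\|_2^2.
$$
Since $k^2\le2k(k-f)+f^2$, the functions $k_\tau$ are bounded in $L_2$. They are monotone, so every sequence $\tau\downarrow0$ has a subsequence along which $k_\tau$ converges a.e. and in $L_1$ to some $k$, and $f_\tau\to f$ a.e. Then
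$$
\tau^{-2}\psi(\lambda+\tau k_\tau,\theta_\tau)\to\frac{k(k-f)}{\lambda(1-\lambda)}\quad\text{a.e.}
$$
Fatou's lemma, with the $L_1$-convergent minorants $-Cf_\tau^2$, gives $\int k(k-f)\le0$. Thus $k$ lies in (6).

Conversely, let $k$ be bounded and nondecreasing, with $\int k=0$ and $\int k(k-f)<0$. Then
$$
\tau^{-2}D(\lambda+\tau k,\theta_\tau)\to\frac{\int k(k-f)}{\lambda(1-\lambda)}<0,
$$
so $\lambda+\tau k\in\mathcal A(\theta_\tau)$ for small $\tau$. Such functions are dense in (6), as one sees by mixing with $f/2$, truncating and recentring. The set (6) is compact in $L_1$, so the Hausdorff convergence follows. ∎
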